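\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ad}{a_\dagger}
\newcommand{\TT}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A sharp condition for uniqueness and single switching in the optimal control of an age-structured mosquito model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the harvesting problem for an age-structured model of mosquito plasticity, for which Li, Ferreira and Ainseba proved existence and necessary optimality conditions. We first show that their conditions are sufficient. Next, suppose that the range of admissible efforts does not expand in time, and that exposure to the insecticide begins with an age interval at least as long as the age of first reproduction. We prove that, wherever the population is present, the optimal control is then unique and bang-bang, with at most one switch in time for each age and biting time. No nondegeneracy of the vital rates is needed. For bounded initial data, the loss of yield grows at least quadratically in a weighted $L^1$ distance from the optimum. Examples show that the first assumption cannot be dropped and that the length in the second cannot be reduced. Finally, for arbitrary bounds, uniqueness holds for all but countably many multiples of the fertility rate.
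\end{abstract}

\section{Introduction}
\noindent
Treated nets and indoor spraying reach malaria vectors mainly at certain hours, and mosquitoes can escape them by shifting their biting time. Li, Ferreira and Ainseba \cite{LFA} describe this adaptation by the system
\begin{equation}\label{state}
\left\{\begin{array}{l}
Dp-\delta\Delta p+\mu(a)p=u(a,t,x)p\quad\text{in }Q=[0,\ad)\times[0,T]\times\TT,\\[2pt]
p(0,t,\cdot)=\displaystyle\int_0^{\ad}\beta(a)\,\cK p(a,t,\cdot)\,da,\\[6pt]
p(a,0,x)=p_0(a,x).
\end{array}\right.
\end{equation}
Here $p$ is the density of mosquitoes of age $a$ at time $t$ which bite at the hour $x\in\TT=\mathbb R/24\mathbb Z$. We write $D=\partial_t+\partial_a$, and $\delta>0$ is a constant. The functions $\mu$ and $\beta$ are the death and fertility rates, and $-u$ is the insecticidal effort. The biting time of the offspring is governed by
\[
\cK g(x)=\int_{(x-\eta,x+\eta)\cap(0,24)}(x-y)^2e^{-(x-y)^2}g(y)\,dy,\qquad 0\le x<24,
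\]
where $\eta>0$. Given bounds $-L\le\varsigma_1(a,t,x)\le\varsigma_2(a,t,x)\le0$, with $L>0$ a constant, the problem is
\[
(OH)\qquad\text{maximize }\ J(u)=-\int_Qu\,p^u\quad\text{over}\quad U=\{u:\ \varsigma_1\le u\le\varsigma_2\},
\]
where $p^u$ solves \eqref{state}. It is proved in \cite{LFA} that an optimal control exists, and that wherever the population is present an optimal control satisfies
\begin{equation}\label{PMP}
u=\varsigma_1\ \text{ if }q^u>-1,\qquad u=\varsigma_2\ \text{ if }q^u<-1 .
\end{equation}
The adjoint state $q=q^u$ vanishes at $a=\ad$ and at $t=T$, and solves
\[
Dq+\delta\Delta q-\mu q+\beta\,\cK q(0,t,\cdot)=-u(1+q).
\]
This leaves open whether \eqref{PMP} is sufficient, what happens on the singular set $\{q^u=-1\}$, whether the optimal control is unique, and how often it switches. These questions are the subject of the present paper.

We first recall earlier work. The maximum principle for age-structured populations goes back to Brokate \cite{Br}. For harvesting with diffusion, see \cite{AAL,An}. The results closest to ours are those on linear harvesting with a local birth law in Ani\c{t}a's monograph \cite{An}. There the maximum condition is used to obtain a closed semilinear equation for the adjoint state. For a model without age, this equation and the resulting formula for the optimal yield also appear in \cite{AACM}. The classical route to uniqueness \cite{An} is to note that on the singular set the adjoint equation becomes an algebraic relation between the vital rates. One excludes this relation by assuming that $\mu>0$ and that $\beta/\mu$ is not a positive constant on any set of ages of positive measure. This assumption fails as soon as both rates are positive constants during some stage of life, and the argument gives no bound on the number of switches.

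Conditions for uniqueness in a size-structured model are given in \cite{XHW}. The papers \cite{HY,MS} bound the number of harvested ages in models without diffusion. More recently, Yu, Wang and Liang \cite{YWL} obtained existence and first-order conditions for a wide class of bilinear age--space systems with a quadratic control cost. In the general theory of bang-bang controls, quadratic growth is derived from an assumed bound on the measure of the set where the switching function is small \cite{CWW}, and genericity results can be found in \cite{DW}. Here we prove such a bound directly, by showing that the switching function crosses zero transversally in time.

We keep the hypotheses of \cite{LFA}, with $\mu$ bounded near $a=0$ as in \cite[(2.2)]{LFA}:
\begin{description}
\item[(J1)] $\mu\in L^\infty_{loc}([0,\ad))$, $\mu\ge0$ and $\int_0^{\ad}\mu=+\infty$;
\item[(J2)] $\beta\in L^\infty(0,\ad)$ and $\beta\ge0$;
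\item[(J3)] $p_0\in L^2((0,\ad)\times\TT)$ and $p_0\ge0$.
\end{description}
They are in force throughout. Data and controls are represented by Borel functions satisfying their bounds everywhere, and $f\not\equiv0$ means that $f$ is not zero almost everywhere. If $\beta\not\equiv0$, we denote by $b$ and $\bar b$ the smallest and largest points of the essential support of $\beta$. Thus $b$ is the age of first reproduction. Our main theorem uses two more hypotheses:
\begin{description}
\item[(J4)] $\varsigma_1$ is nondecreasing and $\varsigma_2$ is nonincreasing in $t\in[0,T]$;
\item[(J5)] there are $0\le a_1<a_2\le\ad$ such that $\varsigma_1=0$ for $a<a_1$, and $\varsigma_1(a,T,\cdot)\not\equiv0$ for a.e.\ $a\in(a_1,a_2)$.
\end{description}
Hypothesis (J4) holds for all time-independent bounds. Hypothesis (J5) allows an aquatic stage $(0,a_1)$ which is out of reach, and an insecticide which acts only during part of the day.

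Put $M=-\varsigma_1$, $m=-\varsigma_2$ and
\[
H(a,t,x,z)=\max_{m\le w\le M}w(1-z)=m(1-z)+(M-m)(1-z)^+ .
\]
We abbreviate this to $H(z)$ and consider the Bellman equation
\begin{equation}\label{HJB}
\left\{\begin{array}{l}
-D\phi-\delta\Delta\phi+\mu\phi=\beta\,\cK\phi(0,t,\cdot)+H(\phi)\quad\text{in }Q,\\[2pt]
\phi(\ad,t,x)=\phi(a,T,x)=0 .
\end{array}\right.
\end{equation}
It does not involve $p_0$, and it has a unique bounded mild solution $\phi$ by Lemma \ref{lin}. Define
\[
u^*=\varsigma_1\ \text{ on }\{\phi<1\},\qquad u^*=\varsigma_2\ \text{ on }\{\phi\ge1\}.
\]
Let $\bar p$ be the solution of \eqref{state} with $u=0$. By Lemma \ref{dual}, every $p^u$ is positive exactly on $Q^+=\{\bar p>0\}$, so the values of a control outside $Q^+$ have no effect. If $p_0>0$ a.e.\ and $\beta\not\equiv0$, then $Q^+=Q$ up to a null set.

Our first result is a verification theorem. It rests on the familiar linearity of the value function in controlled branching processes and positive systems \cite{Pl,Ra}.

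\begin{theorem}\label{T1}
For every $u\in U$,
\begin{equation}\label{gap}
J(u)=\int_0^{\ad}\!\!\int_\TT p_0(a,x)\phi(a,0,x)\,dx\,da-\int_Q|1-\phi|\,|u-u^*|\,p^u .
\end{equation}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] $u$ is optimal;
\item[(b)] $u=u^*$ a.e.\ in $Q^+\cap\{\phi\ne1\}$;
\item[(c)] \eqref{PMP} holds a.e.\ in $Q^+$.
\end{enumerate}
\end{theorem}

The main result is the following.

\begin{theorem}\label{T2}
Assume (J4), (J5), $\beta\not\equiv0$ and
\begin{equation}\label{overlap}
b\le a_2-a_1 .
\end{equation}
Then there are a Borel function $\tau:[0,\ad)\times\TT\to[0,T]$ and a constant $c>0$, both independent of $p_0$, such that
\begin{equation}\label{trans}
\big(\phi(a,t,x)-1\big)\big(\tau(a,x)-t\big)\ge c\,\big(t-\tau(a,x)\big)^2\quad\text{in }Q .
\end{equation}
A control $u\in U$ is optimal if and only if, a.e.\ in $Q^+$,
\begin{equation}\label{switch}
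u(a,t,x)=\begin{cases}\varsigma_2(a,t,x),&t<\tau(a,x),\\ \varsigma_1(a,t,x),&t>\tau(a,x).\end{cases}
\end{equation}
If $p_0$ is bounded, there is also $c'>0$ such that
\begin{equation}\label{growth}
J(u^*)-J(u)\ge c'\Big(\int_Q|u-u^*|\,\bar p\Big)^2\quad\text{for all }u\in U .
\end{equation}
\end{theorem}

Condition \eqref{overlap} says that the exposure periods of successive generations can follow each other without a gap. It is automatic when $(a_1,a_2)=(0,\ad)$. In that case the theorem covers all $\mu$, all $\beta\not\equiv0$ and all $T$.

For time-independent bounds we can say more. Let $R_0$ be the reproduction number under the weakest effort. It is the spectral radius, on bounded Borel functions on $\TT$, of the operator $\cN g=v(0,\cdot)$, where
\begin{equation}\label{stat}
-\partial_av-\delta\Delta v+(\mu+m)v=\beta\,\cK g,\qquad v(\ad,\cdot)=0 .
\end{equation}

\begin{theorem}\label{T3}
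Under the hypotheses of Theorem \ref{T2}, let $\varsigma_1,\varsigma_2$ be independent of $t$. Then $\tau=(T-\theta)^+$, where $\theta:[0,\ad)\times\TT\to(0,+\infty]$ is continuous, does not depend on $T$ or $p_0$, and is infinite for $a\ge\bar b$. If moreover $a_2=\ad$, then $\theta$ is finite on the whole of $[0,\bar b)\times\TT$ if and only if $R_0\ge1$.
\end{theorem}

The next theorem shows that (J4) cannot be dropped, and that \eqref{overlap} is the best possible condition on $a_1$, $a_2$ and $b$. Its examples contain an age interval on which $\mu=\beta=0$, which Theorem \ref{T2} permits.

\begin{theorem}\label{T4}
Let $\delta,\eta>0$, $0\le a_1<a_2\le\ad$, $0<b<\ad$, $T\ge3\ad$ and $p_0>0$ a.e. There are rates $\mu,\beta$ with age of first reproduction $b$, bounds $\varsigma_1=-L\one_{(a_1,a_2)}(a)$ and $\varsigma_2$, and a nonempty open set on which $\bar p>0$ a.e.\ and on which an optimal control can be prescribed arbitrarily with values in $[-L,0]$. If $b>a_2-a_1$, then $\varsigma_2$ can be taken independent of $t$.
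\end{theorem}

Such examples are nevertheless exceptional.

\begin{theorem}\label{T5}
Assume only (J1)--(J3), and replace $\beta$ by $\lambda\beta$. For all but countably many $\lambda>0$, every optimal control equals the bang-bang control $u^*$ a.e.\ in $Q^+$. For almost every $\lambda>0$, \eqref{growth} holds with some $c'=c'(\lambda)>0$.
\end{theorem}

Section 2 collects comparison and duality results. Theorem \ref{T1} is proved in Section 3, Theorem \ref{T2} in Section 4 and Theorem \ref{T3} in Section 5. Section 6 contains the proofs of Theorems \ref{T4} and \ref{T5}.

\section{Preliminaries}
\noindent
This section treats the backward equations along characteristics. Let $P_r=e^{r\delta\Delta}$ be the heat semigroup on $\TT$, and let $\gamma(r)>0$ be the minimum of its kernel at time $r>0$. The operators $P_r$ and $\cK$ are symmetric and preserve nonnegativity, and there is $\kappa>0$ such that
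\begin{equation}\label{basic}
P_r1=1,\qquad P_rg\ge\gamma(r)\int_\TT g\quad(g\ge0),\qquad \cK1\ge\kappa .
\end{equation}
Put $\pi(a)=\exp(-\int_0^a\mu)$, and let $X$ be the space of bounded Borel functions on $Q$. For $f\in X$ and $\omega\ge0$ define
\begin{align*}
\cR_\omega f(a,t,\cdot)&=\int_0^{\min(\ad-a,\,T-t)}e^{-\omega r}\,\frac{\pi(a+r)}{\pi(a)}\,P_rf(a+r,t+r,\cdot)\,dr,\\
\cB f(a,t,\cdot)&=\beta(a)\,\cK f(0,t,\cdot),
\end{align*}
and write $\cR=\cR_0$. The mild solution of $-D\psi-\delta\Delta\psi+\mu\psi=f$ with zero data at $a=\ad$ and $t=T$ is $\psi=\cR f$. Thus \eqref{HJB} means that $\phi=\cR(\cB\phi+H(\phi))$ at every point of $Q$. Fubini's theorem gives $\cR-\cR_L=L\cR\cR_L=L\cR_L\cR$, and hence
\begin{equation}\label{shift}
\psi=\cR f\quad\Longleftrightarrow\quad\psi=\cR_L(f+L\psi).
\end{equation}
We also use the functions
\[
k_a(r)=\beta(a+r)\frac{\pi(a+r)}{\pi(a)}\quad(0<r<\ad-a),\qquad k_a(r)=0\quad\text{otherwise}.
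\]

\begin{lemma}\label{lin}
(i) Let $F(a,t,x,z)$ be Borel, uniformly Lipschitz in $z$ and bounded for $z=0$. Then $\psi=\cR_\omega(\cB\psi+F(\psi))$ has exactly one solution in $X$, and the Picard iterates converge to it uniformly.

(ii) For $w,f\in X$ with $0\le w\le L$, let $\cG_wf$ be the solution of $\psi=\cR(\cB\psi-w\psi+f)$. If $f\ge0$, then
\begin{equation}\label{comp}
e^{-LT}\cG_0f\le\cG_wf\le\cG_0f=\sum_{j\ge0}(\cR\cB)^j\cR f .
\end{equation}
\end{lemma}

\begin{proof}
In the norm $\sup_Qe^{-\nu(T-t)}|\psi|$, the operator $\cR_\omega$ has norm at most $1/\nu$. The map $\psi\mapsto\cB\psi+F(\psi)$ is Lipschitz with a constant independent of $\nu$. Taking $\nu$ large proves (i), and gives the series for $\cG_0$. By \eqref{shift} and (i),
\[
\cG_wf=\sum_{j\ge0}\big[\cR_L(\cB+L-w)\big]^j\cR_Lf .
\]
For $f\ge0$ each term decreases when $w$ increases, so $\cG_Lf\le\cG_wf\le\cG_0f$. Finally, $\cG_Lf=e^{Lt}\cG_0(e^{-Lt}f)\ge e^{-LT}\cG_0f$.
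\end{proof}

The same contraction argument gives uniqueness along a single characteristic, when the term $\cB\psi$ is regarded as known.

By \cite[Theorem 1.1 and Lemma 2.6]{LFA}, for $u=-w$ with $0\le w\le L$ system \eqref{state} has a unique solution $p\in L^2(Q)$, and $p\ge0$. It solves a heat equation along almost every characteristic. With $\rho=\min(a,t)$, Duhamel's formula reads
\begin{equation}\label{duh}
p(a,t,\cdot)=\frac{\pi(a)}{\pi(a-\rho)}P_\rho\,p(a-\rho,t-\rho,\cdot)-\int_0^\rho\frac{\pi(a)}{\pi(a-r)}P_r(wp)(a-r,t-r,\cdot)\,dr .
\end{equation}
For $\psi\in X$ we write $\langle p_0,\psi\rangle=\int_0^{\ad}\int_\TT p_0(a,x)\psi(a,0,x)\,dx\,da$.

\begin{lemma}\label{dual}
If $u=-w$ with $0\le w\le L$, then
\begin{equation}\label{duality}
\int_Qf\,p^u=\langle p_0,\cG_wf\rangle\quad(f\in X),\qquad e^{-LT}\bar p\le p^u\le\bar p\quad\text{a.e.}
\end{equation}
If $p_0$ is bounded, so is $\bar p$. If $p_0>0$ a.e.\ and $\beta\not\equiv0$, then $\bar p>0$ a.e.
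\end{lemma}

\begin{proof}
Let $\psi=\cG_wf$ and $F=\cB\psi-w\psi+f$, so that $\psi=\cR F$. Multiply \eqref{duh} by $F$ and integrate. Fubini's theorem and the symmetry of $P_r$ give
\[
\int_QFp=\langle p_0,\psi\rangle+\int_0^T\!\!\int_\TT p(0,t,x)\psi(0,t,x)\,dx\,dt-\int_Qwp\psi .
\]
By the birth law and the symmetry of $\cK$, the middle term on the right is $\int_Qp\,\cB\psi$. This proves the identity in \eqref{duality}. The inequalities follow from it and \eqref{comp}.

By \eqref{duh}, the birth rate $B(t)=\bar p(0,t,\cdot)$ solves the Volterra equation
\[
B(t)=B_0(t)+\int_0^tk_0(r)\,\cK P_rB(t-r)\,dr ,
\]
where $B_0$ is the contribution of $p_0$. If $p_0$ is bounded, so is $B_0$, and the Neumann series converges in $L^\infty$ as well as in $L^2$. Hence $B$ and $\bar p$ are bounded.

For the last assertion, choose $d>0$ with $\beta\not\equiv0$ on $(d,\ad)$. By \eqref{duh}, $\bar p>0$ a.e.\ on $\{t-a<0\}$. If $\bar p>0$ a.e.\ on $\{t-a<jd\}$, then $B>0$ a.e.\ for $t<(j+1)d$, and so $\bar p>0$ a.e.\ on $\{t-a<(j+1)d\}$. We conclude by induction.
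\end{proof}

From now on $\eps_0=\frac12e^{-L\ad}$. The upper bound in the next lemma says that $\phi$ can come close to $1$ only through the contribution of offspring.

\begin{lemma}\label{bounds}
For every $u=-w\in U$,
\begin{equation}\label{rep}
\phi=\cG_w\big(w+|1-\phi|\,|u-u^*|\big).
\end{equation}
Moreover,
\begin{equation}\label{ub}
0\le\cR_L\cB\phi\le\phi\le1-2\eps_0+\cR\cB\phi .
\end{equation}
If $M=0$ for $a<a_1$, then $\phi=0$ on the set $Z=\{a+T-t\le a_1\}$.
\end{lemma}

\begin{proof}
The definitions of $H$ and $u^*$ give $H(\phi)=w(1-\phi)+|1-\phi|\,|u-u^*|$. This proves \eqref{rep}, and hence $\phi\ge0$. Since $H(z)+Lz\ge0$ for $z\ge0$, \eqref{shift} gives $\phi\ge\cR_L\cB\phi$.

Let $\psi=\cR H(\phi)=\phi-\cR\cB\phi$. Then $\psi\le\phi$, so $H(\phi)\le L(1-\psi)^+$. By \eqref{shift},
\[
\psi=\cR_L\big(H(\phi)+L\psi\big)\le L\cR_L\max(1,\psi)\le(1-2\eps_0)\max(1,\sup\psi).
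\]
This forces $\sup\psi\le1-2\eps_0$, which completes \eqref{ub}.

Finally, $\phi=\cG_0H(\phi)\le\cG_0M$. The function $\cR M$ vanishes on $Z$, and both $\cR$ and $\cB$ preserve the property of vanishing on $Z$. So every term of the series for $\cG_0M$ vanishes there.
\end{proof}

\section{Necessary and sufficient optimality conditions}
\noindent
The duality formula allows us to compare any two controls exactly.

\begin{proof}[Proof of Theorem \ref{T1}]
Formula \eqref{gap} follows from \eqref{rep} and \eqref{duality}. Its last integral is nonnegative and vanishes for $u=u^*$. Since $\{p^u>0\}=Q^+$ up to a null set, (a) and (b) are equivalent.

Let $u=-w$ and $\tilde u=-\tilde w$ belong to $U$, and put $\psi=\cG_ww=-q^u$. Writing
\[
w(1-\psi)=\tilde w(1-\psi)+(w-\tilde w)(1-\psi),
\]
we see that $\psi=\cG_{\tilde w}\big(\tilde w+(w-\tilde w)(1-\psi)\big)$. Applying \eqref{duality} to both expressions for $\psi$ yields
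\[
J(u)-J(\tilde u)=\int_Q(\tilde u-u)(1+q^u)\,p^{\tilde u}.
\]
If (c) holds, the integrand is nonnegative for every $\tilde u$, so $u$ is optimal. Conversely, let $u$ be optimal. Take $\tilde u=\varsigma_1$ on $\{q^u>-1\}$ and $\tilde u=\varsigma_2$ elsewhere. The integrand is then nonpositive and its integral is nonnegative. It therefore vanishes a.e., which is (c).
\end{proof}

\section{Uniqueness and switching of the optimal control}
\noindent
In this section the hypotheses of Theorem \ref{T2} hold. We compare $\phi$ with its translate in time, a device familiar from finite-horizon optimal stopping \cite{PS}. The main work is to make this comparison strict and uniform near the level $\phi=1$. To do so we bound the difference from below by the solution of a scalar renewal equation.

Define functions on $\mathbb R$ by
\[
n_0(r)=\one_{(a_1,a_2)}(r)\,\pi(r)\gamma(r)\int_\TT M(r,T,x)\,dx,\qquad n_{j+1}=\kappa\,k_0*n_j,\qquad n=\sum_{j\ge0}n_j .
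\]
They are nonnegative and vanish on $(-\infty,0]$.

\begin{lemma}\label{mono}
For $0\le t<t'\le T$ and all $(a,x)$,
\begin{equation}\label{renew}
\phi(a,t,x)-\phi(a,t',x)\ge\kappa e^{-LT}\int_{T-t'}^{T-t}(k_a*n)(s)\,ds .
\end{equation}
In particular, $\phi$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
Fix $h\in(0,T]$. Let $\phi_h(a,t,x)=\phi(a,t+h,x)$ for $t\le T-h$, and $\phi_h=0$ for $t>T-h$. Since $\mu$ and $\beta$ do not depend on time,
\[
\phi_h=\cR\big(\cB\phi_h+\one_{\{t\le T-h\}}H(a,t+h,x,\phi_h)\big).
\]
The function $H$ is nonincreasing and $L$-Lipschitz in $z$. Hence $H(\phi)-H(\phi_h)=-w(\phi-\phi_h)$ for some Borel function $0\le w\le L$. It follows that $\phi-\phi_h=\cG_wf$, where
\[
f=H(a,t,x,\phi_h)-\one_{\{t\le T-h\}}H(a,t+h,x,\phi_h).
\]
By (J4), the interval $[m,M]$ at time $t$ contains the one at time $t+h$, so $f\ge0$ for $t\le T-h$. For $t>T-h$ we have $f=M(a,t,x)\ge M(a,T,x)$. With $f_h=\one_{\{t>T-h\}}M(a,T,x)$, we obtain from \eqref{comp}
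\begin{equation}\label{series}
\phi-\phi_h\ge e^{-LT}\sum_{j\ge0}(\cR\cB)^{j+1}\cR f_h .
\end{equation}

For a function $g\ge0$ vanishing on $(-\infty,0]$, put $Ig(t)=\int_{T-t-h}^{T-t}g$. Note that $Ig(t)=0$ for $t\ge T$. By \eqref{basic}, $\cR f_h(0,t,x)\ge In_0(t)$. Furthermore, if $\psi(0,t,x)\ge Ig(t)$ for all $(t,x)$, then \eqref{basic} gives
\[
\cR\cB\psi(a,t,x)\ge\kappa\int_0^{T-t}k_a(r)\,Ig(t+r)\,dr=\kappa\,I(k_a*g)(t).
\]
Induction with $a=0$ shows that $(\cR\cB)^j\cR f_h(0,t,x)\ge In_j(t)$. One more step shows that the $j$th term of the sum in \eqref{series} is at least $\kappa I(k_a*n_j)(t)$. Summing over $j$ and taking $h=t'-t$ proves \eqref{renew}.
\end{proof}

The next lemma is the only place where \eqref{overlap} is used.

\begin{lemma}\label{cover}
We have $n>0$ a.e.\ in $(a_1,+\infty)$.
\end{lemma}

\begin{proof}
The essential support of $\beta$ contains a point $b'\in(0,a_2-a_1]$. Indeed, if $b>0$ we take $b'=b$, and if $b=0$ then $\beta\not\equiv0$ on $(0,a_2-a_1)$.

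Suppose that $g\ge0$ is positive a.e.\ on an open interval $E$, and let $s\in b'+E$. Then $s-r\in E$ for all $r$ near $b'$, and $k_0>0$ on a set of such $r$ of positive measure. Hence $(k_0*g)(s)>0$.

By (J5), $n_0>0$ a.e.\ on $(a_1,a_2)$. So $n_j>0$ a.e.\ on $(a_1+jb',a_2+jb')$ for every $j$. Since $0<b'\le a_2-a_1$, these intervals cover $(a_1,+\infty)$ up to a countable set.
\end{proof}

\begin{lemma}\label{strict}
There is $c_1>0$ such that, for $0\le t<t'\le T$ and all $(a,x)$,
\[
\phi(a,t',x)\ge1-\eps_0\quad\Longrightarrow\quad\phi(a,t,x)-\phi(a,t',x)\ge c_1(t'-t).
\]
\end{lemma}

\begin{proof}
Let $C_1>0$ be an upper bound for $\cK\phi(0,t,\cdot)$, $0\le t\le T$. By Lemma \ref{cover}, there is $\nu>0$ such that the set $E=\{r\in(a_1,T):n(r)<\nu\}$ satisfies $|E|\sup\beta\le\eps_0/(2C_1)$.

Suppose that $\phi(a,t',x)\ge1-\eps_0$. By Lemma \ref{bounds}, $\phi(0,t'+r,\cdot)=0$ for $r\ge T-t'-a_1$. Therefore \eqref{ub} gives
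\[
\eps_0\le\cR\cB\phi(a,t',x)\le C_1\int_0^{T-t'-a_1}k_a(r)\,dr .
\]
Let $s\in[T-t',T]$. In the integral defining $(k_a*n)(s)$, keep only those $r\in(0,s-a_1)$ for which $s-r\notin E$. Since $k_a\le\sup\beta$, we get
\[
(k_a*n)(s)\ge\nu\Big(\int_0^{s-a_1}k_a(r)\,dr-|E|\sup\beta\Big)\ge\frac{\nu\eps_0}{2C_1}.
\]
The lemma now follows from \eqref{renew}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Define the Borel function
\[
\tau(a,x)=\int_0^T\one_{\{\phi(a,t,x)\ge1\}}\,dt .
\]
Fix $(a,x)$ and omit it from the notation. By monotonicity, $\phi(t)\ge1$ for $t<\tau$ and $\phi(t)<1$ for $t>\tau$. There are three cases.

If $t<\tau$, apply Lemma \ref{strict} with $t'\in(t,\tau)$ and let $t'\uparrow\tau$. This gives $\phi(t)-1\ge c_1(\tau-t)$.

If $t>\tau$ and $\phi(t)\ge1-\eps_0$, the lemma gives $1>\phi(t'')\ge\phi(t)+c_1(t-t'')$ for all $t''\in(\tau,t)$. Hence $1-\phi(t)\ge c_1(t-\tau)$.

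If $t>\tau$ and $\phi(t)<1-\eps_0$, then $1-\phi(t)\ge\eps_0(t-\tau)/T$.

This proves \eqref{trans} with $c=\min(c_1,\eps_0/T)$. In particular, $\{\phi=1\}$ lies in the graph of $\tau$ and is a null set. Theorem \ref{T1} then gives \eqref{switch}.

By \eqref{trans}, the set $\{|1-\phi|\le\eps\}$ has measure at most $48\ad\eps/c$ for every $\eps>0$. If $p_0$ is bounded, then so is $\bar p$, and \eqref{growth} follows from Lemma A in the Appendix.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{T1} and \ref{T2} use \eqref{basic} and the fact that $P_r$ and $\cK$ are symmetric, preserve nonnegativity, and are bounded in the $L^2$ and supremum norms. They use nothing else about the spatial structure. Both theorems therefore hold also for the Neumann Laplacian on a smooth bounded connected domain, with the local birth law $\cK=\mathrm{Id}$ and age-dependent vital rates.
\end{remark}

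\section{Time-independent bounds}
\noindent
We now show that one function describes the switching for all horizons, and we determine when it is finite.

\begin{proof}[Proof of Theorem \ref{T3}]
By uniqueness, $\phi(a,t,x)=\Phi(a,T-t,x)$, where $\Phi(a,s,x)$ is defined for all $s\ge0$ and does not depend on $T$.

If $\psi\in X$ is continuous, then $F=\cB\psi+H(\psi)$ is bounded and continuous in $t$. Writing $\cR F$ as an integral over the age $a+r$ and using dominated convergence, we see that $\cR F$ is continuous. So the Picard iterates starting from $0$ are continuous, and hence so is $\Phi$.

Let $\theta(a,x)=\inf\{s:\Phi(a,s,x)\ge1\}$, with $\inf\emptyset=+\infty$. Then $\theta>0$ and $\tau=(T-\theta)^+$. By continuity and Lemma \ref{strict},
\[
\{\theta<s\}=\{\Phi(\cdot,s,\cdot)>1\},\qquad\{\theta>s\}=\{\Phi(\cdot,s,\cdot)<1\}.
\]
These sets are open, so $\theta$ is continuous. For $a\ge\bar b$ we have $\cR\cB\phi=0$, and \eqref{ub} gives $\theta=+\infty$.

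Now let $a_2=\ad$. Denote by $\cS f$ the value at $a=0$ of the solution of \eqref{stat} with right-hand side $f(a,x)$, so that $\cN g=\cS(\beta\cK g)$. The proof of Lemma \ref{lin}, without the birth term, shows that for $f\ge0$
\begin{equation}\label{S}
\int_0^{\ad}e^{-Lr}\pi(r)P_rf(r,\cdot)\,dr\le\cS f\le\int_0^{\ad}\pi(r)P_rf(r,\cdot)\,dr .
\end{equation}
The functions $g_s=\Phi(0,s,\cdot)$ are nondecreasing in $s$. Solving \eqref{HJB} along one characteristic gives
\begin{equation}\label{gs}
g_s=\cS\big[\one_{\{a<s\}}(\beta\,\cK g_{s-a}+F_s)\big],\qquad F_s=m+(M-m)\big(1-\Phi(a,s-a,x)\big)^+ .
\end{equation}
Since $0\le F_s\le L$, it follows that
\begin{equation}\label{sub}
g_s\le\cN g_s+L\ad .
\end{equation}

We claim that $(g_s)$ is uniformly bounded if and only if $R_0<1$. If $R_0<1$, iterating \eqref{sub} gives $g_s\le L\ad\sum_j\cN^j1$. Conversely, suppose that $(g_s)$ is bounded, with pointwise limit $g$. By \eqref{ub}, $\Phi\le1-2\eps_0+C(\bar b-a)^+$ for some constant $C$. So there is $a_3\in(0,\bar b)$ with
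\begin{equation}\label{old}
\Phi(a,s,x)\le1-\eps_0\quad\text{for }a\ge a_3\text{ and all }s,x .
\end{equation}
Hence $F_s\ge\eps_0M$ for $a_3\le a<s$. Let $s\to\infty$ in \eqref{gs}, which is justified by \eqref{S} and dominated convergence. Using \eqref{basic} and (J5) with $a_2=\ad$, we find $g\ge\cN g+c_0$ for a constant $c_0>0$. Thus $g\ge c_0$ and $\cN g\le(1-c_0/\sup g)\,g$. As $\cN$ preserves nonnegativity, $\|\cN^j\|\le c_0^{-1}\sup\cN^jg$, which decays geometrically. This gives $R_0<1$ and proves the claim.

If $R_0<1$, then \eqref{old} shows that $\theta=+\infty$ for $a_3\le a<\bar b$.

If $R_0\ge1$, then $\sup g_s\to\infty$. The kernel of $\cK$ is bounded, so $\cN g_s\le C\int_\TT g_s$, and \eqref{sub} gives $\int_\TT g_s\to\infty$. By symmetry, $\int_\TT\cK g_s\ge\kappa\int_\TT g_s$. For $a<\bar b$ we have $k_a\not\equiv0$, so \eqref{ub} and \eqref{basic} yield
\[
\Phi(a,s,x)\ge\kappa\int_0^se^{-Lr}k_a(r)\gamma(r)\Big(\int_\TT g_{s-r}\Big)dr\longrightarrow+\infty\quad\text{as }s\to\infty .
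\]
Therefore $\theta(a,x)$ is finite.
\end{proof}

\begin{remark}
Suppose that $a_2=\ad$ and $R_0\ge1$. Then mosquitoes of any given age $a<\bar b$ receive the weakest admissible dose, except during a final period whose length is bounded independently of $T$. Maximizing the number of mosquitoes killed is thus quite different from suppressing the population.
\end{remark}

\section{Singular optimal controls}
\noindent
In this section we construct singular sets of positive measure, and then show that they are exceptional.

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: the data.} Put $b_1=b$ if $b>a_1$, and $b_1=(a_1+a_2)/2$ otherwise. Let $\alpha_j=a_1+(j+1)d$ for $0\le j\le4$, with $d>0$ so small that $\alpha_4<\min(b_1,a_2)$. Fix $\eps>0$ such that
\[
\eps<d,\qquad2\eps<b,\qquad b_1+\eps<\ad .
\]
If $b>a_2-a_1$, we also require $2\eps<b-(a_2-a_1)$. Define
\[
\beta=\beta_0\one_{(b,b+\eps)\cup(b_1,b_1+\eps)},\qquad
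\mu=\frac{\log2}{d}\one_{(\alpha_1,\alpha_2)}+\frac{\one_{(\alpha_4,\ad)}}{\ad-a},\qquad
M=L\one_{(a_1,a_2)} .
\]
The constants $\beta_0,L\ge1$ and the function $m$ will be chosen in Step 4. For now, $m$ is any Borel function with values in $[0,L]$ which vanishes for $a\notin(\alpha_2,\alpha_3)$. The only fertile ages above $\alpha_0$ are those in $(b_1,b_1+\eps)$. We label the characteristics by $\sigma=a+T-t$.

\emph{Step 2: the last generation.} On the characteristics with $\sigma\le a_1+b$ we have $\cB\phi=0$. Indeed, $\beta(a)\ne0$ implies $T-t=\sigma-a<a_1$, and then $\phi(0,t,\cdot)=0$ by Lemma \ref{bounds}. By \eqref{ub}, $\phi<1$ on these characteristics, so $H(\phi)=M(1-\phi)$ there. Solving this linear equation gives
\[
\phi(0,T-s,x)=g(s):=\int_{a_1}^{\min(s,a_2)}\pi(r)Le^{-L(r-a_1)}dr,\qquad a_1\le s\le a_1+b .
\]
Since $\pi=1$ on $[0,\alpha_0]$ and $L\ge1$,
\begin{equation}\label{g}
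1-e^{-\min(d,\,b-2\eps)}\le g(s)\le1\quad\text{for }a_1+b-2\eps\le s\le a_1+b .
\end{equation}

\emph{Step 3: their mothers.} Let $\Sigma=(a_1+b+b_1-\eps,\ a_1+b+b_1)$. For $\sigma\in\Sigma$ we have $b_1+\eps<\sigma<T$. Put $V_\sigma(a,x)=\phi(a,T-\sigma+a,x)$. For $a>\alpha_0$ this function is the mild solution of
\begin{equation}\label{V}
-\partial_aV-\delta\Delta V+\mu V=\beta_0\one_{(b_1,b_1+\eps)}(a)\,g(\sigma-a)\,\cK1+H(V)
\end{equation}
which vanishes at $a=\min(\sigma,\ad)$. The bounds \eqref{g} apply to the values $g(\sigma-a)$ occurring here.

For $a\ge\alpha_4$ we have $H(V)=M(1-V)^+\ge0$. Hence $v_\sigma=V_\sigma(\alpha_4,\cdot)$ does not depend on $m$. Together with \eqref{ub}, this also gives $\cR\cB\phi\le\phi\le1+\cR\cB\phi$ at age $\alpha_4$. Therefore
\[
\beta_0/C\le v_\sigma\le C\beta_0 ,
\]
with $C\ge1$ independent of $\sigma$, $\beta_0$ and $L$.

If $b>a_2-a_1$, then $g(\sigma-a)=g(a_2)$ in \eqref{V}. In this case $\sigma>\max(a_2,b_1+\eps)$, and the right-hand side of \eqref{V} vanishes beyond the age $\max(a_2,b_1+\eps)$. So $v_\sigma$ does not depend on $\sigma$ either.

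\emph{Step 4: the choice of $m$.} Let $\beta_0\ge2C$, so that $P_dv_\sigma-1\ge\beta_0/(2C)$, and put $\xi_\sigma=\log(P_dv_\sigma-1)$. The first two derivatives of $P_dv_\sigma$ are bounded by a fixed multiple of $\beta_0$. Hence
\[
|\xi_\sigma-\log\beta_0|+|\xi_\sigma'|+|\xi_\sigma''|\le C',
\]
with $C'$ independent of $\sigma$, $\beta_0$ and $L$. For $\sigma\in\Sigma$ and $\alpha_2<a<\alpha_3$, put $\zeta=(a-\alpha_2)/d$ and
\[
m=\frac{\xi_\sigma}{d}+\delta\big(\zeta\xi_\sigma''+\zeta^2(\xi_\sigma')^2\big).
\]
Then $|m-d^{-1}\log\beta_0|\le C''$, where $C''$ is again independent of $\sigma$, $\beta_0$ and $L$. First fix $\beta_0\ge2C$ with $d^{-1}\log\beta_0\ge C''$. Then fix $L\ge1+C''+d^{-1}\log\beta_0$. This ensures $0\le m\le L$.

If $b\le a_2-a_1$, set $m=0$ on the other characteristics. If $b>a_2-a_1$, the formula for $m$ does not depend on $\sigma$, and we use it for all $t$.

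\emph{Step 5: the singular set.} For $\sigma\in\Sigma$ we claim that
\[
V_\sigma(a,\cdot)=\begin{cases}
P_{\alpha_4-a}v_\sigma,&\alpha_3\le a\le\alpha_4,\\
1+e^{\zeta\xi_\sigma},&\alpha_2\le a\le\alpha_3,\\
2^{(a-\alpha_1)/d},&\alpha_1\le a\le\alpha_2,\\
1,&\alpha_0\le a\le\alpha_1 .
\end{cases}
\]
The four pieces agree at the junctions and are at least $1$, so $H(V)=m(1-V)$ for each of them. The second piece solves \eqref{V} by the definition of $m$. The other three solve it because $m=0$ there and by the choice of $\mu$. The claim follows from uniqueness along the characteristic.

Thus $\phi=1$ on the open set $\{\alpha_0<a<\alpha_1,\ a+T-t\in\Sigma\}$. On this set $\varsigma_1=-L$ and $\varsigma_2=0$, and $\bar p>0$ a.e.\ by Lemma \ref{dual}. By \eqref{gap}, every admissible modification of $u^*$ on this set is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $\phi_\lambda$ and $\bar p_\lambda$ correspond to the fertility $\lambda\beta$, and keep $\cB$ for the operator associated with $\beta$. For $\lambda<\lambda'$, the difference $\psi=\phi_{\lambda'}-\phi_\lambda$ satisfies
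\[
\psi=\cR\big(\lambda'\cB\psi-w\psi+(\lambda'-\lambda)\cB\phi_\lambda\big)
\]
for some $0\le w\le L$. By \eqref{comp}, $\psi\ge e^{-LT}(\lambda'-\lambda)\cR\cB\phi_\lambda\ge0$. By \eqref{ub}, $\lambda\cR\cB\phi_\lambda\ge\eps_0$ wherever $\phi_\lambda\ge1-\eps_0$. With $c_2=\eps_0e^{-LT}$, we obtain at every point of $Q$
\begin{equation}\label{lam}
\phi_\lambda\ge1-\eps_0\quad\Longrightarrow\quad\phi_{\lambda'}-\phi_\lambda\ge c_2\frac{\lambda'-\lambda}{\lambda}\ge c_2\log\frac{\lambda'}{\lambda}.
\end{equation}
The sets $\{\phi_\lambda=1\}$ are therefore pairwise disjoint, and at most countably many of them have positive measure. The first assertion follows from Theorem \ref{T1}.

Define $\Lambda=\inf\{\log\lambda:\phi_\lambda\ge1\}$, a function on $Q$ with values in $[-\infty,+\infty]$. It is Borel, since by monotonicity the infimum can be taken over rational $\lambda$. For $0<\eps\le\eps_0$ we claim that
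\begin{equation}\label{incl}
\{|1-\phi_\lambda|\le\eps\}\subset\{|\Lambda-\log\lambda|\le\eps/c_2\}.
\end{equation}
If $1-\eps\le\phi_\lambda<1$, then $\Lambda\ge\log\lambda$, and \eqref{lam} gives $\phi_{\lambda'}\ge1$ for $\log(\lambda'/\lambda)=\eps/c_2$. If $1\le\phi_\lambda\le1+\eps$, then $\Lambda\le\log\lambda$, and \eqref{lam} gives $c_2\log(\lambda/\lambda'')\le\eps$ whenever $\Lambda<\log\lambda''<\log\lambda$. This proves \eqref{incl}.

Fix an integer $N\ge1$. By \eqref{comp} and \eqref{duality}, $\bar p_\lambda\le\bar p_N$ for $\lambda\le N$. The function $r\mapsto\int_{\{\Lambda\le r\}}\bar p_N$ is bounded and nondecreasing, so it has a finite derivative almost everywhere. If $\lambda\le N$ and $\log\lambda$ is such a point, then \eqref{incl} gives
\[
\int_{\{|1-\phi_\lambda|\le\eps\}}\bar p_\lambda\le C_\lambda\eps
\]
for small $\eps$. Since $\bar p_\lambda$ is integrable, this holds for all $\eps>0$ after enlarging $C_\lambda$. As $N$ is arbitrary, Lemma A completes the proof.
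\end{proof}

\section*{Appendix}
\noindent
The following passage from a measure bound to quadratic growth is standard; compare \cite[Theorem 2.3]{CWW}. Because \eqref{gap} is exact, the conclusion holds on all of $U$ and needs no second-order condition.

\begin{lemmaA}
Suppose that there is $C>0$ with $\int_{\{|1-\phi|\le\eps\}}\bar p\le C\eps$ for all $\eps>0$. Then \eqref{growth} holds with $c'=e^{-LT}/(4LC)$.
\end{lemmaA}

\begin{proof}
Let $Y=\int_Q|u-u^*|\,\bar p$, which we may assume to be positive. By \eqref{gap} and \eqref{duality},
\[
J(u^*)-J(u)\ge e^{-LT}\eps\int_{\{|1-\phi|>\eps\}}|u-u^*|\,\bar p\ge e^{-LT}\eps\,(Y-LC\eps).
\]
Take $\eps=Y/(2LC)$.
\end{proof}

\end{document}
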